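# Risk Bounds for Polynomial Densities via Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a density on a sphere of $\mathbb R^q$ which is a polynomial of degree at most $2h$, where $h$ is fixed and $q$ is large. The model has dimension $D\asymp q^{2h}$, and the projection estimator requires $n\gg D$ observations. We show that nonnegativity alone lowers this requirement to $n\gg\sqrt D$.

The minimax quadratic risk is of exact order $1\wedge(q^h/n)^{1/2}$ for $n\le q^{h+2/(h+1)}$, and the familiar order $D/n$ is recovered only when $n$ reaches $q^{2h+1}$. The proof rests on a bound for the metric entropy of nonnegative polynomials. At each fixed small scale this entropy has the same order as that of sums of squares, although the two sets have very different volumes. A penalized criterion adapts to the degree and tolerates misspecification.

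*Key words and phrases.* Density estimation, Sieves, Metric entropy, Nonnegative polynomials, Model selection.

## 1 Introduction

To estimate a density by an orthogonal series, one chooses a linear space of dimension $D$ and estimates each coefficient by an empirical mean. The variance is of order $D/n$. Neither the estimator nor its analysis uses the fact that a density is nonnegative. We ask how much is lost by ignoring it.

The question comes from Barron, Birgé and Massart (1995), hereafter BBM. They bound the risk of a penalized projection estimator over an ellipsoid $\mathcal E(a)$, while their parameter space is $\bar{\mathcal E}(a)=\{u\in\mathcal E(a)\mid 1+u\ge0\}$. After their Proposition 2 they warn that the second set could have a much smaller metric dimension than the first. They then give conditions under which this does not happen. One of their examples is that of polynomials on a sphere, with constants depending on the sphere. We let the dimension of the sphere grow and find that positivity then replaces $D$ by its square root.

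In fixed dimension, positivity does not affect the rates over the usual Fourier ellipsoids [see Efroimovich and Pinsker (1982)]. For quadratic polynomials it amounts to a bound on a trace norm, whose effect is well understood in quantum tomography [see Koltchinskii and Xia (2015)]. From degree four on, nonnegative polynomials need not be sums of squares, and this description is lost.

The closest geometric work is that of Blekherman (2006) and Barvinok and Blekherman (2005). Among forms of degree $2h$ with integral one, the nonnegative ones have volume radius of order $q^{-1/2}$, and the sums of squares have volume radius of order $q^{-h/2}$. Blekherman's bound on the mean width of sums of squares gives, by Sudakov's inequality, an $\varepsilon$-entropy of order at most $q^h\varepsilon^{-2}$. For nonnegative forms this route can give nothing better than $q^{2h-1}\varepsilon^{-2}$, because their large volume forces a large mean width. We prove that the true order is nevertheless $q^h\varepsilon^{-2}$ on a polynomial range of scales.

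The closest statistical work is that of Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023). They show that *bounded* polynomials of fixed degree on $\{-1,1\}^q$ have sample complexity and entropy of order $\log q$ at fixed accuracy. Their arguments require a two-sided bound, whereas a density is only bounded from below. To our knowledge the one-sided problem has not been treated.

Section 2 states the results. Section 3 gives two families of examples, which provide the lower bounds, and Section 4 discusses the conclusions. The upper bounds are proved in Section 5 in a Gaussian framework. Technical lemmas are gathered in Section 6.

## 2 The framework and the main results

### 2.1 Positive polynomial sieves

Let $q\ge2$ and $h\ge1$. The letters $C,c$, with or without indices, denote positive constants which depend **only on $h$**. The same convention applies to $\asymp$.

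Let $\mu$ be the uniform probability on the sphere of radius $\sqrt q$ in $\mathbb R^q$, and let $\|\cdot\|$ be the norm of $\mathbb L^2(\mu)$. Polynomials of degree at most $2h$ form a subspace $\bar S_h$ of dimension $D\asymp q^{2h}$. Our model is
$$\mathcal P_h=\Big\{s\in\bar S_h\ \Big|\ s\ge0,\ \int s\,d\mu=1\Big\}.$$
We denote by $\mathcal Q_h\subset\mathcal P_h$ the set of those densities which are sums of squares of polynomials of degree at most $h$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^q$, with law $\gamma$, and put $\rho(x)=|x|^2/q$. Then $Z/\sqrt{\rho(Z)}$ has law $\mu$ and is independent of $\rho(Z)$. Moreover $1\le\mathbb E[\rho(Z)^k]\le C$ for integers $0\le k\le4h$.

Each $p\in\bar S_h$ is an orthogonal sum $\sum_{j\le2h}p_j$, where $p_j$ is a homogeneous harmonic polynomial of degree $j$. Gaussian hypercontractivity [see Janson (1997), Chapter 5] gives $\|p_j\|_{\mathbb L^4(\gamma)}\le3^{j/2}\|p_j\|_{\mathbb L^2(\gamma)}$. By homogeneity and Hölder's inequality,
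$$\|p\|_4\le C\|p\|\le C'\|p\|_1\qquad\text{for all }p\in\bar S_h.\tag{2.1}$$
The same inequalities hold under $\gamma$ for polynomials of degree at most $2h$.

In particular $\mathcal P_h$ has bounded diameter. In the notation of BBM it is exactly $1+\bar{\mathcal E}(a)$, where the semi-axes equal a large constant up to degree $2h$ and vanish afterwards.

We observe i.i.d. variables $X_1,\dots,X_n$ with density $s$ and empirical distribution $\mathbb P_n$, and we set
$$R_n=\inf_{\hat s}\sup_{s\in\mathcal P_h}\mathbb E\|\hat s-s\|^2 .$$
An orthonormal basis of $\bar S_h$ satisfies $\sum_\lambda\varphi_\lambda^2\equiv D$. The projection estimator therefore has risk $(D-\|s\|^2)/n$ at each $s\in\mathcal P_h$.

### 2.2 Entropy and risk bounds

At squared accuracy $1/m$, the role of the dimension is played by
$$N(m)=(mq)^h\wedge\big(mq^h+m^{h+2}q^{h-1}\big),\qquad m\ge1.$$
Let $H(\varepsilon,\mathcal A)$ be the logarithm of the smallest cardinality of an $\varepsilon$-net of $\mathcal A$ for the $\mathbb L^2$-distance.

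**Theorem 1** *For $0<\varepsilon\le1$,*
$$H(\varepsilon,\mathcal P_h)\le C\,N(\varepsilon^{-2}).\tag{2.2}$$
*In particular $H(\varepsilon,\mathcal P_h)\le Cq^h\varepsilon^{-2}$ when $\varepsilon\ge q^{-1/(2h+2)}$. Conversely, if $q\ge2h$ and $q^{-h/2}\le\varepsilon\le1$, then $\mathcal Q_h$ contains at least $\exp(cq^h\varepsilon^{-2})$ points at mutual distances at least $c\varepsilon$.*

**Theorem 2** *For all $n\ge1$ and $q\ge2$,*
$$R_n\le C\left[1\wedge\frac{q^{2h}}n\wedge\Big(\frac{q^h}n\Big)^{\frac1{h+1}}\wedge\left\{\Big(\frac{q^h}n\Big)^{\frac12}+\Big(\frac{q^{h-1}}n\Big)^{\frac1{h+3}}\right\}\right]\tag{2.3}$$
*and*
$$R_n\ge c\left[1\wedge\frac{q^{2h}}n\wedge\left\{\Big(\frac{q^h}n\Big)^{\frac12}+n^{-\frac1{2h+1}}\right\}\right].\tag{2.4}$$

Comparing the two bounds gives the answer to our question.

**Corollary 1** *Let $h$ be fixed.*

- *Along any sequence of pairs $(n,q)$, $R_n\to0$ if and only if $n/q^h\to\infty$.*
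- *If $n\le q^{h+2/(h+1)}$, then $R_n\asymp1\wedge(q^h/n)^{1/2}$.*
- *If $n\ge q^{2h+1}$, then $R_n\asymp D/n$. Below this threshold, $R_n\le C(n/q^{2h+1})^{h/(h+1)}D/n$.*

The degree need not be known, and the model need not be exact.

**Theorem 3** *There is a penalized estimator $\hat s$, not depending on $h$, such that for every density $s$ with respect to $\mu$, every $h\ge1$ and every integer $m\ge1$,*
$$\mathbb E\|\hat s-s\|_1\le3\inf_{t\in\mathcal P_h}\|s-t\|_1+C\Big(\frac1m+\frac{N(m)}n\Big)^{1/2}.$$

### 2.3 A first look at the proof

A nonnegative polynomial has nonnegative expectation under every distribution. Suppose that we perturb the cumulant of order $a$ of a Gaussian vector. If $a>h$, the expectation of a polynomial of degree $2h$ is an *affine* function of the perturbation. Since both signs of the perturbation are allowed, positivity gives a two-sided bound. This is the origin of the exponent $h$.

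The admissible perturbations include all tensors which have small operator norm however they are written as matrices. Their Euclidean norms can be very large, so the bound is a strong one.

We apply it to the coefficient tensors of the difference of two densities. Each tensor is split into parts of low rank and a part with small operator norms. The factors of the low rank parts are split again until their orders are at most $h$. Positivity shows that the parts with small operator norms contribute little to the squared norm of the difference. What remains depends on about $N(m)$ parameters, and suffices to distinguish the two densities.

## 3 Examples and lower bounds

Distinct square-free monomials are orthogonal in $\mathbb L^2(\mu)$. One of degree $j\le2h$ has squared norm $\nu_j=1/\mathbb E[\rho(Z)^j]\in[c,1]$. All densities in this section are at least $1/2$, so their Kullback–Leibler divergences satisfy $K(s,t)\le2\|s-t\|^2$. We use the lemmas of Assouad and Fano in their standard forms [see Tsybakov (2009), Chapter 2].

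### 3.1 Sums of a few squares

Assume $q\ge2h$ and put $J=\binom{\lfloor q/2\rfloor}h\asymp q^h$. Take two disjoint groups of $\lfloor q/2\rfloor$ coordinates. Let $u_1,\dots,u_J$ and $v_1,\dots,v_J$ be the square-free monomials of degree $h$ in the first and second group respectively. For $1\le m\le J$, $0<\theta\le1/2$ and $\xi\in\{-1,1\}^{m\times J}$, set
$$s_\xi=1-\theta+\frac{\theta}{2m\nu_h}\sum_{i=1}^m\Big(v_i+J^{-1/2}\sum_{k=1}^J\xi_{ik}u_k\Big)^2\in\mathcal Q_h .$$

The coefficients of $s_\xi$ on the orthonormal functions $v_iu_k/\sqrt{\nu_{2h}}$ are $\beta\xi_{ik}$, where $\beta\asymp\theta/(m\sqrt J)$. Changing one sign changes one square. Factoring the difference of the two squares and using (2.1), we see that $s_\xi$ moves by at most $C\theta/(m\sqrt J)$.

If $n\theta^2\le cm^2J$, Bessel's inequality and Assouad's lemma therefore give $R_n\ge c\beta^2mJ\ge c'\theta^2/m$. The choice $m=\lceil\sqrt{n/J}\,\rceil\wedge J$ and $\theta^2=c(1\wedge m^2J/n)$ yields
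$$R_n\ge c\big[1\wedge(q^h/n)^{1/2}\wedge q^{2h}/n\big].\tag{3.1}$$

Now take $\theta=1/2$ and $m=\lceil\varepsilon^{-2}\rceil\wedge J$. The Varshamov–Gilbert bound provides $e^{cmJ}$ of the $s_\xi$ at mutual distances at least $cm^{-1/2}$. This proves the last assertion of Theorem 1.

### 3.2 Random forms in a few variables

Let $1\le m\le q/(2h)$. Divide the vector $y$ of the first $2hm$ coordinates into blocks $y^{(1)},\dots,y^{(2h)}$ of length $m$. For an array $\xi$ of $m^{2h}$ signs, put
$$f_\xi=\sum\xi_{i_1\dots i_{2h}}\,y^{(1)}_{i_1}\cdots y^{(2h)}_{i_{2h}} .$$

We use a classical argument [see Kahane (1985)]. The supremum of $|f_\xi|$ over the product of the unit spheres is at most twice its maximum over a product of $1/(4h)$-nets. This product can be chosen with at most $(1+8h)^{2hm}$ points. By Hoeffding's inequality, at least half of the arrays thus satisfy $|f_\xi|\le C\sqrt m\,|y|^{2h}$ everywhere.

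Let $b=|y|^{2h}/\int|y|^{2h}d\mu$. The denominator is at most $Cm^h$. For those arrays and for $\theta\le c$, the function
$$s_\xi=\tfrac12(1+b)+\theta m^{-h-1/2}f_\xi$$
is therefore at least $1/2$ and belongs to $\mathcal P_h$.

By Lemma 8 of BBM, at least $\frac12\exp(m^{2h}/8)$ of these arrays differ pairwise in a quarter or more of their entries. The corresponding squared distances lie between $c\theta^2/m$ and $4\theta^2/m$. Fano's lemma gives $R_n\ge c\theta^2/m$, provided that $n\theta^2\le cm^{2h+1}$ and that $m$ is at least a suitable integer constant $m_0$.

If $q\ge2hm_0$, take $m=(m_0\vee\lceil n^{1/(2h+1)}\rceil)\wedge\lfloor q/(2h)\rfloor$ and $\theta^2=c(1\wedge m^{2h+1}/n)$. Then
$$R_n\ge c\big[n^{-1/(2h+1)}\wedge q^{2h}/n\big].$$
Together with (3.1), this proves (2.4) for such $q$.

If $q<2hm_0$, it suffices to show that $R_n\ge c/n$. This follows by testing $1$ against $1+\theta(x_1^2-1)$ with $\theta=c/\sqrt n$, since $\|x_1^2-1\|^2=2(q-1)/(q+2)\in[1/2,2]$. $\square$

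## 4 Positivity versus dimension

Counting parameters suggests the risk $1\wedge D/n$. By Corollary 1, the minimax risk is of smaller order exactly when
$$q^h\ll n\ll q^{2h+1}.$$
For each small fixed $\varepsilon$ and all large $q$, the number of observations needed for risk $\varepsilon^2$ is of order $q^h\varepsilon^{-4}$. The projection estimator needs $q^{2h}\varepsilon^{-2}$.

BBM use linear sieves in two ways: for the density in projection estimation, and for its square root in likelihood estimation. To obtain densities of degree $2h$, the first takes about $q^{2h}$ parameters and the second about $q^h$. At a fixed accuracy, the much larger first model thus requires no more observations, in order, than the second has parameters.

Theorem 1 also complements Blekherman's comparison of volumes. At small scales above $q^{-1/(2h+2)}$, nonnegative polynomials and sums of squares have entropies of the same order. At scale $cq^{-1/2}$, Section 3.2 shows that the former already have entropy at least $cq^{2h}$.

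**Remarks:**

- The exponent $1/(h+1)$ in (2.3) is the best possible for a bound which is a power of $q^h/n$. Indeed, $R_n\asymp1/q$ at $n=q^{2h+1}$.
- For $h=1$, (2.3) and (2.4) agree for all $n$. For $h\ge2$ we have not determined the exact order between $q^{h+2/(h+1)}$ and $q^{2h+1}$.
- The estimator searches over nets. We make no claim of computational efficiency.

## 5 The Gaussian framework and the upper bounds

### 5.1 Notation

In Sections 5.1 to 5.3, norms of polynomials are taken in $\mathbb L^2(\gamma)$. Let $\mathcal G_h$ be the set of polynomials $P\ge0$ on $\mathbb R^q$ of degree at most $2h$ with $\mathbb E[P(Z)]=1$. It is bounded, by the Gaussian version of (2.1). The symmetric tensors $T_j(P)=\mathbb E[\nabla^jP(Z)]$ are the Hermite coefficients of $P$, and
$$\|P\|^2=\sum_j\|T_j(P)\|^2/j!\,.$$
We regard $T(P)=(T_1(P),\dots,T_{2h}(P))$ as a point of the Euclidean space $\mathbb T=\bigoplus_{j=1}^{2h}(\mathbb R^q)^{\otimes j}$.

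The indices of a tensor $g$ are called its *legs*, and $\|g\|$ is its Euclidean norm. Let $I$ be the set of legs. For $A\subset I$, let $M_A$ be $g$ written as a matrix with rows indexed by $A$ and columns by $I\setminus A$. We denote the operator norm of $M_A$ by $\|g\|_A$. Thus $\|g\|_A=\|g\|_{I\setminus A}$ and $\|g\|_\emptyset=\|g\|$.

We say that $A$ *splits* $L\subset I$ if $\emptyset\ne A\cap L\ne L$, and we put
$$[g]_L=\max_{A\text{ splits }L}\|g\|_A,\qquad[g]=[g]_I,\qquad\Sigma(g)=\sum_{A\text{ splits }I}\operatorname{tr}\big((M_AM_A^T)^2\big).$$
Note that $[g]^4\le\Sigma(g)$.

Finally, a set has *complexity at most $N$* if it lies in the image of a polynomial map of degree at most $2h$ in at most $N$ real variables.

### 5.2 The Main Theorem

**Theorem 4 (Main Theorem)** *For every integer $m\ge1$ there is a finite set $U$ of unit vectors of $\mathbb T$, with $\log|U|\le CN(m)$, which has the following property. If $P,P'\in\mathcal G_h$ and $\psi=T(P)-T(P')$ satisfies $\|\psi\|^2\ge C_0/m$, then*
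$$\max_{u\in U}\langle\psi,u\rangle\ge c_1\|\psi\|.\tag{5.1}$$
*Moreover $H(\varepsilon,\mathcal G_h)\le CN(\varepsilon^{-2})$ for $0<\varepsilon\le1$.*

The proof combines two propositions. The first expresses positivity, and the second is a decomposition valid for every tensor.

**Proposition 1** *Let $P,P'\in\mathcal G_h$, $\Delta=P-P'$, $\delta=\|\Delta\|$ and $m\delta^2\ge1$. Let $g$ be a tensor of order $j\le2h$ with $\|g\|\le1$, and let $L$ be a set of its legs. Assume one of the following.*

*(i) $|L|>h$ and $[g]_L\le m^{-1/2}$. In this case put $g^\circ=g$.*

*(ii) $|L|=h\ge2$ and $[g]_L\le m^{-1}$. In this case let $g^\circ$ be obtained from $g$ by deleting the singular values of $M_L$ which exceed $m^{-1/2}$.*

*Then $|\langle T_j(\Delta),g^\circ\rangle|\le C\delta^{1/2}m^{-1/4}$.*

**Proposition 2** *Let $m\ge1$ be an integer and $1\le j\le2h$.*

*(A) There is a set $\mathcal F_j$ of complexity at most $C(mq)^h$ such that every tensor $\psi$ of order $j$ can be written as*
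$$\psi=\tau+\sum_{|L|>h}g_L,\qquad\tau\in\mathcal F_j,\quad\|g_L\|\le C\|\psi\|,\quad[g_L]_L\le C\|\psi\|m^{-1/2}.$$

*(B) If $h\ge2$, the same holds with complexity at most $C(mq^h+m^{h+2}q^{h-1})$, provided that we also allow terms with $|L|=h$. These satisfy $\|g_L\|\le C\|\psi\|$ and $[g_L]_L\le C\|\psi\|m^{-1}$.*

**Proof of Theorem 4:** Let $\delta=\|P-P'\|$. Since $T_0(P-P')=0$, we have $\delta^2\le\|\psi\|^2\le(2h)!\,\delta^2$. Thus $m\delta^2\ge1$ if $C_0\ge(2h)!$.

Decompose each component $\psi_j$ by (A) if $N(m)=(mq)^h$, and by (B) otherwise. Apply Proposition 1 to each $g_L/(C\|\psi\|)$, and let $g_L^\circ$ be the resulting tensor multiplied back by $C\|\psi\|$. Put $f_j=\psi_j-\sum_Lg_L^\circ$ and $f=(f_j)_j$.

For $|L|=h$, the difference $g_L-g_L^\circ$ is a $q^h\times q^{j-h}$ matrix of rank at most $m$. Such matrices have complexity at most $2mq^h$. Hence $f$ belongs to a set $\mathcal F$ of complexity at most $CN(m)$ which does not depend on $P,P'$. Furthermore $\|f\|\le C\|\psi\|$ and
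$$|\langle\psi,\psi-f\rangle|\le C\|\psi\|\,\delta^{1/2}m^{-1/4}\le CC_0^{-1/4}\|\psi\|^2 .$$
For $C_0$ large this gives $\langle\psi,f\rangle\ge\|\psi\|^2/2$, and therefore $\langle\psi,f/\|f\|\rangle\ge2c_1\|\psi\|$. Lemma 5 provides a $c_1$-net $U$ of the directions of $\mathcal F$ with the required cardinality. This proves (5.1).

To bound the entropy we use the argument of the dual Sudakov inequality [see Ledoux and Talagrand (1991), Section 3.3]. Put $\varepsilon_m=(C_0/m)^{1/2}$. Let $x_1,\dots,x_M\in T(\mathcal G_h)$ be $\varepsilon_m$-separated points in a ball with center $x_0$ and radius $2\varepsilon_m$. With $\lambda^2=2\log(4|U|)$, the symmetric set
$$V=\{z\in\mathbb T\mid|\langle z,u\rangle|<\lambda\text{ for all }u\in U\}$$
has standard Gaussian measure at least $1/2$.

By (5.1), the translates of $V$ by $z_i=2\lambda(x_i-x_0)/(c_1\varepsilon_m)$ are disjoint. By symmetry of $V$, each has measure at least $\frac12e^{-\|z_i\|^2/2}\ge\frac12e^{-8\lambda^2/c_1^2}$. It follows that $\log M\le CN(m)$.

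We may take $C_0$ so large that $T(\mathcal G_h)$ has diameter at most $\varepsilon_1$. Refining successively with $m=1,4,\dots,4^k$, we obtain an $\varepsilon_{4^k}$-net whose cardinality has logarithm at most $C\sum_{i\le k}N(4^i)$. The conclusion follows from $4N(m)\le N(4m)\le CN(m)$. $\square$

### 5.3 Proofs of the two propositions

**Proof of Proposition 1:** *Step 1: a consequence of positivity.* Let $Q\ge0$ have degree at most $2h$. Let $\kappa$ be a tensor of order $a$ with $h\vee2\le a\le2h$ and $[\kappa]\le1$. Symmetrization does not increase $[\cdot]$. By Lemma 2, for either sign there is a vector $X$ whose cumulants up to order $2h$ are those of $Z$, except that $K=\pm c_0\operatorname{Sym}\kappa$ is added at order $a$.

Up to degree $2h$, the formal moment generating series of $X$ is
$$e^{|\theta|^2/2}\Big(1+\frac{\langle K,\theta^{\otimes a}\rangle}{a!}+\mathbb 1_{a=h}\frac{\langle K,\theta^{\otimes h}\rangle^2}{2(h!)^2}\Big).$$
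Since $T_k(e^{\langle\theta,\cdot\rangle})=e^{|\theta|^2/2}\theta^{\otimes k}$, identification of coefficients gives
$$0\le\mathbb E[Q(X)]=T_0(Q)+\frac{\langle T_a(Q),K\rangle}{a!}+\mathbb 1_{a=h}\frac{\langle T_{2h}(Q),K\otimes K\rangle}{2(h!)^2}.$$
Using both signs, we obtain
$$|\langle T_a(Q),\kappa\rangle|\le C_1T_0(Q)+\mathbb 1_{a=h}\,C_2\langle T_{2h}(Q),\kappa\otimes\kappa\rangle.\tag{5.2}$$

*Step 2: conditioning.* Put $a=|L|$ and $l=j-a$. Let $\omega=(\omega_1,\dots,\omega_l)$ consist of independent copies of $Z$. We write $g(\omega)$ for the tensor with legs $L$ obtained by contracting the other legs of $g$ with $\omega_1,\dots,\omega_l$. Define
$$P_\omega(x)=P\Big(\frac{x+\omega_1+\dots+\omega_l}{\sqrt{l+1}}\Big),$$
and define $P'_\omega$ and $\Delta_\omega$ likewise. Then $P_\omega\ge0$ and $\mathbb E[T_0(P_\omega)]=1$. The tensor $T_{2h}(P_\omega)=(l+1)^{-h}T_{2h}(P)$ is not random, and $\mathbb E\|T_a(\Delta_\omega)\|^2\le a!\,\delta^2$. One Gaussian integration by parts in each $\omega_i$ gives
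$$\mathbb E\langle T_a(\Delta_\omega),g^\circ(\omega)\rangle=(l+1)^{-j/2}\langle T_j(\Delta),g^\circ\rangle.\tag{5.3}$$

Set $t=\delta^{1/2}m^{-1/4}$, so that $t\ge m^{-1/2}$. We shall construct a random tensor $\kappa=\kappa(\omega)$ such that
$$\mathbb E\|\kappa-g^\circ(\omega)\|^2\le\frac C{mt^2},\qquad\mathbb E|\langle T_a(P_\omega),\kappa\rangle|+\mathbb E|\langle T_a(P'_\omega),\kappa\rangle|\le Ct.\tag{5.4}$$
By the Cauchy–Schwarz inequality, the absolute value of (5.3) is then at most $Ct+C\delta/(t\sqrt m)\le C't$, as required. The construction is a truncation controlled by a fourth moment, in the spirit of Haagerup and Musat (2007).

*Step 3: case (i).* Apply Lemma 3 to $g(\omega)$ at level $t$, and let $\kappa$ be the truncated tensor. It is a Borel function of $\omega$, and $[\kappa]\le Ct$. By Lemmas 3 and 4,
$$\mathbb E\|\kappa-g(\omega)\|^2\le Ct^{-2}\,\mathbb E[\Sigma(g(\omega))]\le C/(mt^2).$$
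Since $a>h$, the second half of (5.4) follows from (5.2) applied to $\kappa/(Ct)$.

*Step 4: case (ii).* Let $v_1,\dots,v_k$ be the deleted left singular vectors of $M_L$, and let $\Pi$ be the projection on their span. Let $w$ be the tensor with legs $L\cup\{*\}$ whose slices along $*$ are the $v_i$. It is obtained from $g$ by an operator of norm at most $\sqrt m$ acting on the legs outside $L$. Hence $\|w\|_S\le\sqrt m\,[g]_L\le m^{-1/2}$ for $\emptyset\ne S\subsetneq L$.

It follows that $[\Pi y]\le m^{-1/2}\|y\|$ for every tensor $y$ with legs $L$. Since $g^\circ(\omega)=g(\omega)-\Pi g(\omega)$, Lemma 4 yields
$$\mathbb E\big([g^\circ(\omega)]^4\big)\le8\,\mathbb E[\Sigma(g(\omega))]+8m^{-2}\,\mathbb E\|g(\omega)\|^4\le Cm^{-2}.$$

Let $\kappa=g^\circ(\omega)$ if $[g^\circ(\omega)]\le t$, and $\kappa=0$ otherwise. The second event has probability at most $C/(m^2t^4)$. The first half of (5.4) then follows from the Cauchy–Schwarz inequality. Moreover, for every fixed $v$,
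$$\mathbb E\langle\kappa,v\rangle^2\le\|g^\circ\|_L^2\|v\|^2\le t^2\|v\|^2.\tag{5.5}$$

We claim that $G=\mathbb E[\kappa\otimes\kappa]$ satisfies $[G]\le t^2$. Consider a nonempty proper set of legs of $G$, made of a set $S$ of legs of the first factor and a set $S'$ of legs of the second.

- If both $S$ and $S'$ split $L$, the corresponding norm is at most $\mathbb E[\|\kappa\|_S\|\kappa\|_{S'}]\le t^2$.
- Otherwise, after exchanging the factors and taking complements if necessary, $S'=\emptyset$ and $S\ne\emptyset$. Contract the legs $S$ of $\kappa$ with a fixed unit tensor, and call the result $W$. Then $\mathbb E\|W\|^2\le t^2$, by $[\kappa]\le t$ if $S\ne L$ and by (5.5) if $S=L$. By (5.5) again, each coordinate of $W$ satisfies $\|\mathbb E[W_i\kappa]\|^2\le t^2\,\mathbb E[W_i^2]$. Thus $\|\mathbb E[W\otimes\kappa]\|\le t^2$.

This proves the claim. Now (5.2) at order $2h$ gives $|\langle T_{2h}(P),G\rangle|\le Ct^2$. Apply (5.2) at order $h$ to $P_\omega$ and $\kappa/t$, and take expectations. Since $T_{2h}(P_\omega)$ is not random, we get $\mathbb E|\langle T_h(P_\omega),\kappa\rangle|\le Ct$. The same holds for $P'$, which completes (5.4). $\square$

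**Proof of Proposition 2:** We argue by induction on $j$. Recursive splittings of this kind are used for Gaussian polynomials by Kane (2017) and De and Servedio (2014). Here we need to control both ranks and norms up to constants.

If $j\le h$ in case (A), or $j<h$ in case (B), take $\tau=\psi$ and let $\mathcal F_j$ be the whole space. Otherwise put $m_j=m$ for $j>h$ and $m_h=m^2$. We may assume $\psi\ne0$. Lemma 3 with $t=\|\psi\|/\sqrt{m_j}$ gives
$$\psi=g+\sum_B\sum_iv_{B,i}\otimes r_{B,i},$$
with at most $m_j$ values of $i$ for each $B$. The tensor $g$ serves as $g_L$ when $L$ is the set of all legs.

By induction, $r_{B,i}=\tau_{B,i}+\sum_Lg_{B,i,L}$, where the sets $L$ are disjoint from $B$. Define
$$\tau=\sum_{B,i}v_{B,i}\otimes\tau_{B,i},\qquad g_L=\sum_{B:\,B\cap L=\emptyset}G_{B,L},\qquad G_{B,L}=\sum_iv_{B,i}\otimes g_{B,i,L}.$$
By orthonormality, $\|G_{B,L}\|^2\le C\sum_i\|r_{B,i}\|^2\le C\|\psi\|^2$.

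Let $A$ split $L$. Replacing $A$ by its complement if necessary, we may assume $B\setminus A\ne\emptyset$. The tensor $G_{B,L}$ is the contraction along $*$ of the tensor $w_B$ of Lemma 3 with the tensor $g'$ whose slices are the $g_{B,i,L}$. Apply Lemma 1(a) with inputs $A$, placing $g'$ first. This gives
$$\|G_{B,L}\|_A^2\le\|g'\|_{A\setminus B}^2\,\|w_B\|_{B\setminus A}^2\le\sum_i\|g_{B,i,L}\|_{A\setminus B}^2\le C\|\psi\|^2/m_{|L|},$$
because $A\setminus B$ still splits $L$. The norm bounds follow.

The tensor $\tau$ is a polynomial of degree at most $j$ in $N_j$ parameters. In the initial cases $N_j=q^j$, and otherwise
$$N_j\le m_j\sum_{1\le|B|\le j/2}\big(q^{|B|}+N_{j-|B|}\big).$$
In case (A) this gives $N_j\le Cm^{(j-h)\vee0}q^h$.

In case (B), $|B|\le h-1$ unless $j=2h$. Hence $N_j\le Cm^{j-h+2}q^{h-1}$ for $h\le j<2h$, and $N_{2h}\le C(mq^h+m^{h+2}q^{h-1})$. $\square$

### 5.4 Application to the sphere

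**Proof of Theorem 1:** Only (2.2) remains to be proved. For $p=\sum_jp_j\in\bar S_h$, define on $\mathbb R^q$
$$\tilde p(x)=\sum_{j=0}^{2h}p_j(x)\,(1+\rho(x))^{\lfloor h-j/2\rfloor}.$$
This polynomial has degree at most $2h$ and depends linearly on $p$. Its terms are orthogonal in $\mathbb L^2(\gamma)$, by independence of the radius and the direction of $Z$. Hence $\|p\|\le\|\tilde p\|_{\mathbb L^2(\gamma)}\le C\|p\|$.

Let $p\in\mathcal P_h$. The harmonic polynomial $u=\sum_jp_j$ is nonnegative in the ball of radius $\sqrt q$, by the maximum principle. Its even and odd parts therefore satisfy $|u_o|\le u_e$ there. The point $y=x/\sqrt{1+\rho(x)}$ lies in this ball, so
$$\tilde p(x)=(1+\rho(x))^h\big[u_e(y)+(1+\rho(x))^{-1/2}u_o(y)\big]\ge0.$$

Finally $\mathbb E[\tilde p(Z)]=\mathbb E[(1+\rho(Z))^h]$, which lies in $[1,C]$ and does not depend on $p$. After division by this number, $p\mapsto\tilde p$ maps $\mathcal P_h$ into $\mathcal G_h$ and changes distances by bounded factors. The result follows from Theorem 4. $\square$

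### 5.5 The penalized estimator

**Proof of Theorem 3:** We use a penalized form of the criterion of Yatracos (1985) [see also Devroye and Lugosi (2001)]. For positive integers $h,m$, let $S_{h,m}$ be a smallest $m^{-1/2}$-net of $\mathcal P_h$. Let $S$ be the disjoint union of these nets, and put
$$pen(t)=\Big(\frac{\log|S_{h,m}|+h+m}{2n}\Big)^{1/2}\qquad\text{for }t\in S_{h,m}.$$
Then $\sum_{t\in S}\exp[-2n\,pen(t)^2]\le1$.

For each unordered pair $t,u\in S$, let $A_{tu}$ be one of the sets $\{t>u\}$ and $\{u>t\}$. Define
$$\Gamma_n(t)=\sup_{u\in S}\Big\{\Big|\int_{A_{tu}}t\,d\mu-\mathbb P_n(A_{tu})\Big|-pen(u)\Big\},$$
and let $\hat s$ minimize $\Gamma_n+pen$ over $S$. A minimizer exists, because $\Gamma_n$ is bounded below and $pen$ has finite sublevel sets.

Let $\zeta$ be the positive part of
$$\sup_{t,u}\Big\{\Big|\int_{A_{tu}}s\,d\mu-\mathbb P_n(A_{tu})\Big|-pen(t)-pen(u)\Big\}.$$
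Hoeffding's inequality and a union bound give $\mathbb P[\zeta>x]\le2e^{-2nx^2}$. Hence $\mathbb E[\zeta^2]\le1/n$.

For each $u\in S$ we have $\Gamma_n(u)\le\frac12\|s-u\|_1+pen(u)+\zeta$, and
$$\tfrac12\|\hat s-u\|_1\le\Gamma_n(\hat s)+pen(u)+\Gamma_n(u)+pen(\hat s)\le2[\Gamma_n(u)+pen(u)].$$
Therefore
$$\|\hat s-s\|_1\le3\|s-u\|_1+8\,pen(u)+4\zeta.\tag{5.6}$$
We conclude by minimizing over $u\in S_{h,m}$ and using (2.2). $\square$

**Proof of Theorem 2:** The lower bound was proved in Section 3. The terms $1$ and $q^{2h}/n$ in (2.3) come from the constant estimator and the projection estimator.

For the other two terms we may assume $\alpha=n/q^h\ge1$. Restrict the list $S$ to the given value of $h$. For $s\in\mathcal P_h$ we then have $\hat s-s\in\bar S_h$, so (5.6) and (2.1) give
$$R_n\le C\big(1/m+N(m)/n\big)\qquad\text{for all integers }m\ge1.$$
The choices $m=\lceil\alpha^{1/(h+1)}\rceil$ and $m=\lceil\alpha^{1/2}\wedge(q\alpha)^{1/(h+3)}\rceil$ yield the two remaining terms. $\square$

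## 6 Appendix

A *network* is a finite family of tensors in which some legs are joined in pairs, never within the same tensor. Summing over the joined indices gives a tensor $G$ whose legs are the remaining *free* legs. Bounds of the following kind appear in Mingo and Speicher (2012).

**Lemma 1** *(a) Order the tensors of a network as $g_1,\dots,g_k$, and let $A$ be a set of free legs, called inputs. Let $A_i$ consist of the legs of $g_i$ which are inputs or are joined to an earlier tensor. Then $\|G\|_A\le\prod_i\|g_i\|_{A_i}$.*

*(b) If the network is connected and each tensor has a free leg, then $[G]\le\prod_i[g_i]$.*

**Proof:** Call the other free legs outputs. As an operator from inputs to outputs, $G$ is a composition of $k$ operators. The $i$-th is $g_i$, acting from $A_i$ to its other legs, tensored with an identity. This proves (a).

For (b), suppose that there are both inputs and outputs. It suffices to find an order in which each $A_i$ is nonempty and proper. If some tensor carries both an input and an output, start with it. If not, connectedness provides two adjacent tensors, the first with an input and the second with an output. Start with these, in this order.

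Then add the other tensors one at a time, each adjacent to one already placed. Put it at the beginning if it has an input, and at the end otherwise. Each tensor then has both an incoming and an outgoing leg. $\square$

**Lemma 2** *There is $c_0>0$ such that, for any symmetric tensors $K_j$ of order $j$ with $[K_j]\le c_0$, $2\le j\le2h$, there is a centered random vector in $\mathbb R^q$ whose cumulants of orders $2,\dots,2h$ are $\mathrm{Id}+K_2,K_3,\dots,K_{2h}$.*

**Proof:** Let $F_i$ be symmetric tensors of order $i$, and consider
$$X=Z+\sum_{i=2}^{2h}F_i\big(\,\cdot\,,{:}Z^{\otimes(i-1)}{:}\big),$$
where the colons denote Wick products. We use the diagram formula [see Peccati and Taqqu (2011)]. It states that a joint cumulant of Wick products is a sum of products of covariances over pairings of their factors. The pairings which occur are those that connect all the Wick products and join no two factors of the same one.

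The cumulant of order $j$ of $X$ is thus a sum of connected networks of $j$ tensors. Each tensor is some $F_i$ or an identity matrix, and has one free leg. The number of terms depends only on $h$. There are three kinds of terms.

- A term with no $F_i$ occurs only for $j=2$, and equals $\mathrm{Id}$.
- In a term with exactly one $F_i$, all the identities are joined to it, so $i=j$. These terms add up to $j!\,F_j$.
- In any other term, absorbing the identities leaves a connected network of at least two $F_i$, each with a free leg.

Let $Q_j(F)$ be the sum of the terms of the third kind. It is symmetric, since the cumulant is. Use the norm $\max_i[F_i]$. By Lemma 1(b) and multilinearity, on the ball of radius $\eta\le1$ the map $Q_j$ is bounded by $C\eta^2$ and has Lipschitz constant at most $C\eta$.

If $\eta=c_0$ is small enough, $F\mapsto\big((K_j-Q_j(F))/j!\big)_j$ is therefore a contraction of this ball into itself. Its fixed point gives the required vector. $\square$

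The next lemma truncates all the matrices of a tensor at a common level. The estimate for overlapping sets is akin to the operator inequality of Lin, Kim and Hsieh (2023). The use of a common level matters: the smoothing conjecture of Drescher and Fawzi (2013), which allows a different level for each set, is false [see Collins (2026)].

**Lemma 3** *Let $\psi$ have order $j$ with $2\le j\le2h$, and let $t>0$. Then*
$$\psi=g+\sum_{1\le|B|\le j/2}e_B,\qquad e_B=\sum_{i\le k_B}v_{B,i}\otimes r_{B,i},$$
*where, for each $B$, the $v_{B,i}$ are orthonormal tensors with legs $B$, and the following properties hold.*

- *$[g]\le Ct$, $\ k_B\le\|\psi\|^2/t^2$ and $\|g\|^2+\sum_{B,i}\|r_{B,i}\|^2=\|\psi\|^2$.*
- *The tensor $w_B$ with legs $B\cup\{*\}$ and slices $v_{B,i}$ satisfies $\|w_B\|_S\le1$ for every nonempty $S\subset B$.*
- *$\|\psi-g\|^2\le C\,\Sigma(\psi)/t^2$.*

**Proof:** List the sets as $B_1,B_2,\dots$ by nondecreasing cardinality. Put $t_l=2^lt$ and $g_0=\psi$. At step $l$, with $B=B_l$, take the singular value decomposition of $g_{l-1}$ with rows $B$. Let $e_B$ be the part with singular values above $t_l$, let $v_{B,i}$ be its left singular vectors, and set $g_l=g_{l-1}-e_B$. Let $g$ be the last of the $g_l$.

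The identity for the norms is Pythagoras' theorem, and $k_B\le\|e_B\|^2/t^2$.

We show by induction that $\|g_l\|_A\le t_l$ for all $A\in\{B_1,\dots,B_l\}$. First, $w_B$ is obtained from $g_{l-1}$ by an operator of norm at most $1/t_l$ acting outside $B$. Every nonempty proper subset $S$ of $B$ occurs earlier in the list, so $\|w_B\|_S\le t_{l-1}/t_l\le1$. Also $\|w_B\|_B\le1$ by orthonormality.

The case $A=B$ is clear. Subtracting $e_B$ amounts to applying an orthogonal projection on the legs $B$, and equally to applying one on the other legs. It therefore does not increase $\|\cdot\|_A$ when $A\cap B=\emptyset$ or $A\subset B$.

In the remaining case $A\setminus B$ is nonempty and occurs earlier in the list. Since $|A|\le|B|$, the set $B\setminus A$ is also nonempty. Write $e_B=\Pi_Bg_{l-1}$, where $\Pi_B=w_Bw_B^T$, and view it as a network of three tensors. Lemma 1(a), with inputs $A$ and the order $g_{l-1},w_B^T,w_B$, gives
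$$\|e_B\|_A\le\|g_{l-1}\|_{A\setminus B}\,\|w_B\|_B\,\|w_B\|_{B\setminus A}\le t_{l-1}.$$
Thus $\|g_l\|_A\le2t_{l-1}=t_l$. This proves the first two properties.

For the last one, the Cauchy–Schwarz inequality for the trace gives
$$\|\Pi_B\psi\|^2\le k_B^{1/2}\,\Sigma(\psi)^{1/2}\le\|e_B\|\,\Sigma(\psi)^{1/2}/t.$$
Hence $\|\Pi_B\psi\|\le\frac12\|e_B\|+\frac12\Sigma(\psi)^{1/2}/t$. Since $\|e_B\|\le\|\Pi_B\psi\|+\sum_{i<l}\|e_{B_i}\|$, we get
$$\|e_{B_l}\|\le\Sigma(\psi)^{1/2}/t+2\sum_{i<l}\|e_{B_i}\|.$$
The number of steps is bounded, and the result follows. $\square$

**Lemma 4** *Let $|L|\ge2$ and let $g(\omega)$ be as in Step 2 of the proof of Proposition 1. Then*
$$\mathbb E\langle g(\omega),v\rangle^2\le\|g\|_L^2\|v\|^2,\qquad\mathbb E\|g(\omega)\|^4\le C\|g\|^4,\qquad\mathbb E[\Sigma(g(\omega))]\le C\|g\|^2[g]_L^2.$$

**Proof:** The first bound holds because $\omega_1\otimes\dots\otimes\omega_l$ has the identity as its matrix of second moments. By Wick's formula, the other two expectations are sums of a bounded number of networks, each made of four copies of $g$ with no free leg. By Lemma 1(a), each is at most $\|g\|^4$ in absolute value. This gives the second bound.

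In the term of $\Sigma(g(\omega))$ indexed by $S$, the four copies form a cycle, joined alternately along $S$ and $L\setminus S$. Order them along this cycle. The first and last copies each contribute $\|g\|$. The incoming legs of each of the two middle copies split $L$, so each contributes at most $[g]_L$. $\square$

**Lemma 5** *If $\mathcal F$ has complexity at most $N\ge1$ and $0<\eta\le1$, then $\{f/\|f\|\mid f\in\mathcal F,\ f\ne0\}$ has an $\eta$-net of cardinality at most $e^{C(h,\eta)N}$.*

**Proof:** We follow the random separation argument of Dudley (1978). We may assume that $N$ is an integer. Let $f_1,\dots,f_M\in\mathcal F$ have $\eta$-separated directions. A uniformly random hyperplane through the origin strictly separates a given pair with probability at least $\eta/\pi$. By a union bound, some family of $J=N+\lceil2\pi\eta^{-1}\log M\rceil$ hyperplanes separates all pairs and contains none of the points.

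Composing the corresponding linear forms with the parametrization gives $J\ge N$ polynomials of degree at most $2h$ in $N$ variables. They take at least $M$ sign vectors in $\{-1,1\}^J$. By Theorem 3 of Warren (1968), such a family takes at most $(8ehJ/N)^N$ sign vectors. Hence $y=N^{-1}\log M$ satisfies $e^y\le8eh(2+2\pi y/\eta)$, which bounds $y$. $\square$
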